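# Improved tail bounds for stochastic trace estimation using scattered zero padding

Claude

*Autonomous unpublished manuscript*

## Abstract

To estimate the trace of an $n\times n$ matrix with mutually unbiased bases, one first pads it with zeros to a prime power dimension $q$. We ask whether it matters where the zeros go. Their position has no effect on the variance, but we show that it can change the number of samples exponentially. With the standard bases and the zeros appended, relative error $\epsilon$ and failure probability $\delta$ require $(1+o(1))/(\epsilon^2\delta)$ samples in the worst case, however many zeros are added. If the zeros are scattered and $q$ slightly exceeds $n/\sqrt\delta$ in exponent, then about $2\epsilon^{-2}\ln(1/\delta)$ samples suffice for small $\epsilon$. Almost every placement of the zeros achieves this for all positive semi-definite matrices at once. The same padding gives the optimal order of sample complexity to the estimator based on a single Fourier or Hadamard basis, using about $\log_2(n/\epsilon\delta)$ random bits per vector. We show that no unbiased average over independent probe vectors can use substantially fewer.

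## I. Introduction

Traces of matrices that are too costly to write down arise in the fitting of smoothing splines [1], the approximation of log determinants [2] and the counting of triangles in graphs [3]. The usual approach is to average $\mathbf x^\dagger A\mathbf x$ over $m$ independent random probe vectors $\mathbf x$. Such estimators are commonly compared in three ways [4]: by the variance of one sample, by the number of random bits in one probe, and by the number of samples needed for relative error $\epsilon$ with failure probability $\delta$.

Hutchinson's estimator spends $n$ random bits on each probe, and $6\epsilon^{-2}\ln(2/\delta)$ samples suffice for it [5]. This order is optimal for quadratic form queries [6], although access to matrix-vector products allows faster methods [7]. Fitzsimons, Osborne, Roberts and Fitzsimons [8] drew the probes from a complete set of mutually unbiased bases (MUBs), which halves the worst case variance and costs about $2\log_2 n$ bits. They did not treat the third criterion. As far as we know, the only bound available for it is the $1/(\epsilon^2\delta)$ given by Chebyshev's inequality.

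Complete sets of MUBs are known only in prime power dimensions, so Ref. [8] pads the matrix with zeros. In this work we ask whether the position of these zeros matters, and find that it can decide the third criterion. Appended zeros leave Chebyshev's inequality asymptotically exact. Sufficiently many scattered zeros give exponential concentration, down to a floor which we bound from both sides. Their positions are chosen once and may be made public before the matrix is chosen. The zeros are never stored, and each sample is still one query to the original matrix.

The closest negative result is that of Helsen and Walter [9], who found heavy tails in shadow estimation with the full Clifford group. Our positive result belongs to the line of selection theorems begun by Bourgain [10] and extended by Talagrand [11]; see also Refs. [12, 13] and the recent greedy proof in Ref. [14]. Bourgain's theorem, applied to $n$ out of $n^{1+\eta}$ bounded orthonormal functions, controls moments of order $2+2\eta$. We need exponential tails above a polynomially small floor. We obtain them from a relative of Talagrand's theorem, which we prove directly by running the entropy approximation scheme of Lee [15] across all scales.

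There are other routes to a logarithmic dependence on $1/\delta$. A median of means achieves it from the variance alone, but is nonlinear and in general biased [16]. The mixing method of Ref. [4] needs $n$ random signs that are independent of the matrix, and loses a factor logarithmic in $n$. Derandomised Johnson–Lindenstrauss maps use correlated probes and can need fewer random bits in total [17]. Our results, including the claims of optimality, concern the plain average over independent probes.

Section II recalls the properties of MUBs that we use. Section III defines the padded estimators, states our bounds and then derives them. Section IV works through an example from triangle counting.

## II. Mutually Unbiased Bases

Two orthonormal bases of $\mathbb C^q$ are mutually unbiased if every inner product between a vector of one and a vector of the other has modulus $q^{-1/2}$. A complete set consists of $q+1$ pairwise unbiased bases. We always take the coordinate basis to be one of them. The other $q$ bases are then *flat*, meaning that all entries of their vectors have modulus $q^{-1/2}$. For any complete set and any Hermitian $A$, summing over the $q(q+1)$ vectors gives [8]

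$$\sum_{\mathbf x}(\mathbf x^\dagger A\mathbf x)^2=\operatorname{Tr}(A^2)+\operatorname{Tr}(A)^2. \tag{1}$$

Our upper bounds use nothing further about the bases.

Our lower bounds for MUBs concern the *standard* complete set [18, 19]. Let $q$ be a power of the prime $p$, and write $\mathbb F_q=\mathbb F_p(\theta)$. The coordinate numbered $\sum_i j_ip^i$, with digits $0\le j_i<p$, is labelled by the field element $\sum_i j_i\theta^i$. Let $\chi(x)=e^{2\pi \mathrm i\operatorname{tr}(x)/p}$, where $\operatorname{tr}$ is the field trace to $\mathbb F_p$. Vector $b$ of flat basis $a$, for $a,b\in\mathbb F_q$, has entries $q^{-1/2}\phi_x(a,b)$, where

$$\phi_x(a,b)=f_a(x)\chi(bx),\qquad \phi_{x+y}=\phi_x\,\phi_y\,\chi(axy). \tag{2}$$

For odd $p$ one takes $f_a(x)=\chi(ax^2/2)$. For $p=2$ the Galois ring construction supplies functions $f_a$ with values in $\{\pm1,\pm \mathrm i\}$ which, suitably indexed, obey the same rule. The basis $a=0$ is the discrete Fourier basis when $q=p$, and the Hadamard basis when $p=2$.

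## III. Trace Estimators

Let $A$ be an $n\times n$ Hermitian positive semi-definite matrix. A *placement* is a set $\Lambda$ of $n$ of the $q$ coordinates, and its density is $\gamma=n/q$. We put $A$ on the rows and columns in $\Lambda$, fill the rest with zeros, and keep the name $A$ for the result. The zeros are *appended* if $\Lambda=\{0,\dots,n-1\}$. We compare three estimators:

- **Fixed basis estimator:** Draw $\mathbf x$ uniformly from one flat orthonormal basis of $\mathbb C^q$, and record $X=q\,\mathbf x^\dagger A\mathbf x$.
- **MUBs estimator:** Draw $\mathbf x$ uniformly from the vectors of a complete set in $\mathbb C^q$, and record $X=q\,\mathbf x^\dagger A\mathbf x$.
- **Hutchinson's estimator:** Without padding, draw $\mathbf x$ uniformly from $\{\pm1\}^n$, and record $X=\mathbf x^\dagger A\mathbf x$.

All three are unbiased. In the first two, only the $n$ entries of $\mathbf x$ that lie in $\Lambda$ need to be computed. By Eq. (1), the MUBs estimator has variance $[q\operatorname{Tr}(A^2)-\operatorname{Tr}(A)^2]/(q+1)\le\operatorname{Tr}(A)^2$ for every placement.

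Write $\bar X$ for the mean of $m$ independent samples. For a given placement, the worst case failure probability is

$$F=\sup_{A\succeq0}\ \Pr\big(|\bar X-\operatorname{Tr}(A)|>\epsilon\operatorname{Tr}(A)\big).$$

Chebyshev's inequality gives $F_{\rm MUBs}\le1/(\epsilon^2m)$. This says nothing for $m<\epsilon^{-2}$, while $n$ queries determine the trace exactly, so we work throughout in the range

$$0<\epsilon\le\tfrac12,\qquad \epsilon^{-2}\le m\le n/12. \tag{3}$$

In particular, $\epsilon m\ge2$.

Our main result is the following. *For every $\kappa\in(0,1)$ there are positive constants $c_\kappa$, $\epsilon_\kappa$ and $q_\kappa$ with this property. Let $q\ge\max(n,q_\kappa)$, and fix any flat basis, or any complete set of MUBs, in $\mathbb C^q$. Then all but a fraction $1/q$ of the placements satisfy, respectively,*

$$F_{\rm fixed}\le2e^{-c_\kappa\epsilon^2m}+q^\kappa\,\frac{\gamma}{\epsilon}, \tag{4}$$

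$$F_{\rm MUBs}\le2e^{-c_\kappa\epsilon^2m}+q^\kappa\,\frac{\gamma^2}{\epsilon^2m}+\frac{\gamma^2m}{n}, \tag{5}$$

*for all $\epsilon$ and $m$ in the range (3). When $\epsilon\le\epsilon_\kappa$, the constant $c_\kappa$ in Eq. (5) can be replaced by $(1-\kappa)/2$.*

We call these placements *scattered*. They achieve $F\le\delta$ with $m=\lceil c_\kappa^{-1}\epsilon^{-2}\ln(4/\delta)\rceil$ samples, provided that $q^{1-\kappa}\ge2n/(\epsilon\delta)$ for a fixed basis, or $q^{2-\kappa}\ge4n^2/\delta$ for MUBs. The limiting rate $\epsilon^2m/2$ is that of a normal distribution of unit variance, so the variance advantage of MUBs carries over to the tails. Splitting an indefinite matrix into its positive and negative parts gives the same bounds, doubled, for error $\epsilon$ times its trace norm.

We complement this with lower bounds, in which $c_0$ and $C_0$ are positive absolute constants. *Every unbiased estimator that averages $\mathbf x^\dagger A\mathbf x$ over independent probes, drawn uniformly from a list of $N$ vectors, has*

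$$F\ge\frac1{72}\min\Big(\frac n{\epsilon N},1\Big). \tag{6}$$

Taking $N=q$ shows that the floor in Eq. (4) is sharp up to the factor $q^\kappa$ and a constant. Taking $N=2^R$ shows that failure probability $\delta<1/72$ requires $R\ge\log_2(n/72\epsilon\delta)$ random bits per probe.

*For the standard complete set, the following also hold.*

- *(a) With appended zeros, $F_{\rm MUBs}\ge c_0/(\epsilon^3m^2)$ for every $q$, and the basis $a=0$ has $F_{\rm fixed}\ge c_0$.*
- *(b) Fix $\epsilon$ and let $m\to\infty$. There is a prime $p=p(m)$ such that, with appended zeros, $F_{\rm MUBs}=(1-o(1))/(\epsilon^2m)$ uniformly over all powers $q$ of $p$ and all $12m\le n\le q$.*
- *(c) Every placement has $F_{\rm MUBs}\ge c_0\gamma^3/(\epsilon^3m^2)$.*
- *(d) If $\mathbb F_q$ has a subfield whose size lies between $12\epsilon m/\gamma$ and $24\epsilon m/\gamma$, then every placement has $F_{\rm MUBs}\ge c_0\gamma^2/(\epsilon^2m)$.*
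- *(e) Fix $\epsilon$ and $m$, and let $n\to\infty$ with $q=n^{1+o(1)}$. Then eventually every placement has $F_{\rm MUBs}\ge\exp(-C_0\ln^3(\epsilon m))$.*

By (c), a number of samples logarithmic in $1/\delta$ requires the padding ratio $q/n$ to grow polynomially in $1/\delta$. By (d), the power $\gamma^2$ in Eq. (5) cannot be improved in general. By (e), the factor $q^\kappa$ in Eq. (5) cannot be replaced by $q^{o(1)}$ while keeping a fixed exponential rate. Table I collects the resulting costs.

| Estimator | Zeros | Samples $m$ | Random bits per probe |
|---|---|---|---|
| Hutchinson [5] | none | $6\epsilon^{-2}\ln(2/\delta)$ | $n$ |
| Fixed basis, $a=0$ | appended | $\Omega(n)$ | $\log_2q$ |
| Standard MUBs | appended | $(1+o(1))/(\epsilon^2\delta)$, in the worst dimensions | $\log_2 q+\log_2(q+1)$ |
| Any flat basis | scattered | $O_\kappa(\epsilon^{-2}\ln(1/\delta))$ | $(1-\kappa)^{-1}\log_2(n/\epsilon\delta)$ |
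| Any complete set of MUBs | scattered | $2(1-\kappa)^{-1}\epsilon^{-2}\ln(4/\delta)$ | $(1-\kappa/2)^{-1}\log_2(n^2/\delta)$ |

**Table I.** Cost of relative error $\epsilon$ with small failure probability $\delta$, within the range (3). Additive constants are omitted, and the last row assumes $\epsilon\le\epsilon_\kappa$.

### A. Analysis of a single large sample

From here on we normalise $\operatorname{Tr}(A)=1$, so that $X\ge0$ and $E(X)=1$. Our lower bounds rest on the fact that one large sample spoils the average. Precisely,

$$\Pr(X\ge6\epsilon m)\ge\beta\quad\Longrightarrow\quad F\ge\tfrac13\min\big(m\beta,\tfrac12\big). \tag{7}$$

To see this, decrease $\beta$ if necessary so that $m\beta\le1/2$. Using auxiliary randomness, attach to the $i$th sample an event $B_i$ of probability exactly $\beta$, independent of the other samples and their events, on which that sample is at least $6\epsilon m$. Let $T_i$ be the sum of the other samples.

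The sum of all the samples is at least $(1-\epsilon)m$ with probability at least $1-F$. By Markov's inequality, the $i$th sample is below $4$ with probability at least $3/4$. Hence $T_i>(1-\epsilon)m-4$ with probability at least $3/4-F$. If $B_i$ also occurs, then $\bar X>1+\epsilon$. Bonferroni's inequality now gives

$$F\ge m\beta\big(\tfrac34-F\big)-\tfrac12(m\beta)^2\ge\tfrac12m\beta-\tfrac12F,$$

which proves Eq. (7).

We apply this first to an arbitrary list of $N$ probes in $\mathbb C^n$. Unbiasedness means that $E(\mathbf x\mathbf x^\dagger)=I$, so $N\ge n$. Put $k=\lfloor\min(n/\epsilon,N)/(12m)\rfloor$, which is at least $1$.

Suppose that fewer than $k$ entries of the list have $\|\mathbf x\|^2\ge n/2$. With probability at least $1-mk/N\ge11/12$ none of them is drawn, and the estimator then fails on $A=I/n$. Otherwise, let $A$ be the average of the projectors onto $k$ such entries. Each of them gives $X\ge n/(2k)\ge6\epsilon m$. We can therefore take $\beta=k/N$, for which $m\beta\ge\frac1{24}\min(n/\epsilon N,1)$. In both cases Eq. (6) follows.

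### B. Analysis of appended and arbitrary placements

For the standard bases, large samples arise from small sets of coordinates on which many probes look alike. Say that $W\subseteq\mathbb F_q$ *has $M$ patterns* if the $q^2$ pairs $s=(a,b)$ can be divided into at most $M$ classes with the following property: for any $s$ and $s'$ in one class, the ratios $\phi_x(s)/\phi_x(s')$ with $x\in W$ lie in an arc of length $\pi/2$. Equation (2) gives $\phi_{z+x}(a,b)=\phi_z(a,b)\,\phi_x(a,b+az)$, so every translate of $W$ then has $M$ patterns too.

Suppose that such a set contains $w\ge12\epsilon m$ points of $\Lambda$. Choose $s'$ in the largest class. Let $\psi$ have entries $\phi_x(s')/\sqrt w$ on $W\cap\Lambda$ and zero elsewhere, and take $A=\psi\psi^\dagger$. Every probe in that class gives $X\ge w\cos^2(\pi/4)\ge6\epsilon m$. The class is drawn with probability at least $q/((q+1)M)\ge1/(2M)$, and so Eq. (7) yields

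$$F_{\rm MUBs}\ge\tfrac16\min(m/M,1). \tag{8}$$

We use three kinds of set. The first two correspond to familiar obstructions in harmonic analysis, namely the major arcs of quadratic exponential sums and subfields (for the finite field setting, see Ref. [20]).

First let $W$ consist of the initial $u=hp^k$ coordinates, where $p^k<q$ and $1\le h\le p$. Its elements are $v+j\theta^k$, with $v$ in the $\mathbb F_p$-span of $1,\dots,\theta^{k-1}$ and $0\le j<h$. By Eq. (2),

$$\phi_{v+j\theta^k}=\phi_v\;\chi(av\theta^k)^j\;(\phi_{\theta^k})^j\;\chi(a\theta^{2k})^{j(j-1)/2}. \tag{9}$$

Classify the probes by the values $\operatorname{tr}(a\theta^i)$ for $0\le i<2k$, for which there are at most $p^{2k}$ possibilities. For $i<k$ these values determine $(\phi_{\theta^i})^p$, because $1=\phi_{p\theta^i}=(\phi_{\theta^i})^p\chi(a\theta^{2i})^{p(p-1)/2}$. Recording the numbers $\phi_{\theta^i}$ themselves thus costs a further factor $p^k$, and it fixes the first two factors in Eq. (9).

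Finally, record which of $16h$ equal arcs contains $\phi_{\theta^k}$, and which of $8h^2$ equal arcs contains $\chi(a\theta^{2k})$. Between two probes of one class, each of the last two factors in Eq. (9) changes by an angle of at most $\pi/8$. Hence $W$ has $128u^3$ patterns.

For any $1\le U<q$ there is such a $u$ in $[U,2U]$: take $p^k\le U<p^{k+1}$ and $h=\lceil U/p^k\rceil$. With appended zeros choose $U=12\epsilon m$. Then $u\le n$, so $W\subseteq\Lambda$, and Eq. (8) gives the first part of (a). Within the basis $a=0$ there are at most $16u$ classes, so Eq. (7) with $\beta=1/(16u)$ gives the second part. For an arbitrary placement choose $U=12\epsilon m/\gamma\le q/2$. By averaging, some translate of $W$ contains at least $\gamma u\ge12\epsilon m$ points of $\Lambda$, and Eq. (8) gives (c).

Next let $W$ be a subfield of size $t$. The character $x\mapsto\chi(ax)$ has at most $t$ possible restrictions to $W$. Once this restriction is fixed, Eq. (2) determines $\phi$ on $W$ up to multiplication by one of the $t$ additive characters of $W$. Thus $W$ has $t^2$ patterns, and the probes in one class agree exactly on $W$. Passing to a translate containing at least $\gamma t$ points of $\Lambda$ proves (d).

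For (b), put $\zeta=m^{-1/4}$ and let $p$ be the least prime exceeding $1+(1+\zeta)\epsilon m$. By the prime number theorem, $p\sim\epsilon m$. The subfield $\mathbb F_p$ occupies the first $p$ coordinates, which lie in $\Lambda$ for large $m$. The construction above then gives $X=p$ with probability at least $\beta=q/((q+1)p^2)$. Repeat the proof of Eq. (7), now using Chebyshev's inequality for the event $T_i>m-1-\zeta\epsilon m$. The result is

$$F_{\rm MUBs}\ge m\beta\Big(1-\frac1{\zeta^2\epsilon^2m}\Big)-\frac{(m\beta)^2}2=\frac{1-o(1)}{\epsilon^2m},$$

which matches the Chebyshev upper bound.

The last kind of set comes from Szemerédi's cube lemma [21]. Choose $d$ with $12\epsilon m\le2^d<24\epsilon m$. Let $Q_d$ be the fraction of tuples $(z,h_1,\dots,h_d)\in\mathbb F_q^{d+1}$ for which all the points $z+\sum_{i\in J}h_i$, with $J\subseteq\{1,\dots,d\}$, lie in $\Lambda$. We have $Q_0=\gamma$, and $Q_{i+1}\ge Q_i^2$ by the Cauchy–Schwarz inequality, so $Q_d\ge\gamma^{2^d}$. The fraction of tuples for which two of the points coincide is at most $3^d/q$. When $\gamma=q^{-o(1)}$, it follows that $\Lambda$ eventually contains a cube of $2^d$ distinct points.

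Translate this cube to $z=0$. By Eq. (2), each $\phi_x$ on it is a product of a subset of the numbers $\phi_{h_i}$ and $\chi(ah_ih_j)$ with $i<j$, and there are at most $d^2$ of these. Locating each in one of $8d^2$ equal arcs shows that the cube has $(8d^2)^{d^2}$ patterns. Equation (8) now gives (e).

### C. Analysis of scattered placements

We turn to the upper bounds, treating both estimators together. Let $\Omega$ index the flat probes and put $N=|\Omega|$, so that $N=q$ for a fixed basis and $N=q^2$ for MUBs. Write $\phi(s)$ for the probe $s$ multiplied by $\sqrt q$. Its entries $\phi_j(s)$ have modulus one. In this subsection $E$ denotes the uniform average over $\Omega$.

Put $r=1$ for a fixed basis and $r=2$ for MUBs. By orthonormality and Eq. (1), every unit vector $\mathbf u$ satisfies

$$E|\mathbf u^\dagger\phi|^2=1,\qquad E|\mathbf u^\dagger\phi|^{2r}\le r. \tag{10}$$

Set $L=q^{\kappa/4}$ and $K=\ln(10q^2)/\ln L$. For large $q$ we have $L\ge e$ and $1\le K\le12/\kappa$. Here and below, "large" depends only on $\kappa$.

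For a nonempty set $S\subseteq\Omega$, let $\mu=\mu(S)\in\mathbb C^q$ be the average of $\phi(s)$ over $S$. We will show that all but a fraction $1/q$ of the placements satisfy

$$\sum_{j\in\Lambda}|\mu_j|^2\le100L\gamma\,\|\mu\|^2+200K\ln\frac{eN}{|S|}\qquad\text{for every nonempty }S\subseteq\Omega. \tag{11}$$

There are too many sets $S$ for a direct union bound. We instead give a short description of where $\mu(S)$ is large, and take a union bound over descriptions.

Fix $S$, and let $\nu$ be the uniform distribution on it. We approximate $\nu$ by a distribution $\rho$, which is initially uniform on $\Omega$. The approximation proceeds in stages $l=1,2,\dots$, with tolerance $\tau_l=2^{-l}$. During stage $l$ we look for a coordinate $j$ and a phase $z\in\{\pm1,\pm\mathrm i\}$ such that $g=\operatorname{Re}(z\phi_j)$ has $E_\nu g-E_\rho g>\tau_l$. If there is such a pair, we replace $\rho$ by $\rho e^{\tau_lg}/E_\rho e^{\tau_lg}$ and look again. If there is none, the stage ends. This multiplicative update is a discrete form of the mirror descent in Ref. [15].

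Since $|g|\le1$, Hoeffding's lemma gives $\ln E_\rho e^{\tau_lg}\le\tau_lE_\rho g+\tau_l^2/2$. An update therefore changes the relative entropy $D(\nu\|\rho)$ by

$$-\tau_lE_\nu g+\ln E_\rho e^{\tau_lg}\le-\tau_l^2/2.$$

The relative entropy starts at $\ln(N/|S|)$ and is never negative. Hence every stage ends, and the numbers $k_l$ of updates in the stages obey

$$\sum_{l\ge1}k_l\tau_l^2\le2\ln(N/|S|). \tag{12}$$

At the end of stage $l$ we have $|\mu_j-E_\rho\phi_j|\le2\tau_l$ for every $j$. The set $C_l=\{j:|E_\rho\phi_j|\ge3\tau_l\}$, formed at that moment, thus satisfies

$$\{j:|\mu_j|\ge5\tau_l\}\subseteq C_l\subseteq\{j:|\mu_j|\ge\tau_l\}. \tag{13}$$

Record the process as a word, with a letter $(j,z)$ for each update and a marker for the end of each stage. The alphabet has $4q+1\le5q$ letters. The record up to the end of stage $l$ has length $d_l=\sum_{i\le l}(k_i+1)$, and it determines $C_l$ without any further knowledge of $S$. Records of length $d$ therefore produce at most $(5q)^d$ different sets, none of which depends on $\Lambda$.

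Now draw $\Lambda$ uniformly from the placements. For any fixed set $C$ of coordinates,

$$E_\Lambda L^{|\Lambda\cap C|}=\sum_{T\subseteq C}(L-1)^{|T|}\Pr(T\subseteq\Lambda)\le\big(1+(L-1)\gamma\big)^{|C|}\le e^{L\gamma|C|}.$$

By Markov's inequality, $|\Lambda\cap C|$ exceeds $L\gamma|C|+Kd$ with probability at most $(10q^2)^{-d}$. Summing over all records gives a total probability of at most $\sum_{d\ge1}(2q)^{-d}\le1/q$. Outside this exceptional event,

$$|\Lambda\cap C_l|\le L\gamma|C_l|+Kd_l\qquad\text{for every }S\text{ and }l. \tag{14}$$

It remains to add up the stages. For $0\le y\le1$, geometric series give

$$\sum_{l:\,5\tau_l\le y}\tau_l^2\ge\frac{y^2}{75},\qquad\sum_{l:\,\tau_l\le y}\tau_l^2\le\frac{4y^2}3.$$

Combining these with Eqs. (13) and (14), we find

$$\sum_{j\in\Lambda}|\mu_j|^2\le75\sum_l\tau_l^2|\Lambda\cap C_l|\le100L\gamma\|\mu\|^2+75K\sum_l\tau_l^2d_l.$$

By Eq. (12),

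$$\sum_l\tau_l^2d_l=\frac43\sum_i(k_i+1)\tau_i^2\le\frac43\Big(2\ln\frac N{|S|}+\frac13\Big),$$

and Eq. (11) follows. Because all stages share the single entropy budget (12), nothing is lost to the number of stages.

Fix a placement satisfying Eq. (11). We first consider $A=\psi\psi^\dagger$, where $\psi$ is a unit vector supported on $\Lambda$. List the values of $X=|\psi^\dagger\phi|^2$ on $\Omega$ as $X_{(1)}\ge\dots\ge X_{(N)}$. Among the first $i$ probes there is a set $S$ of at least $i/4$ on which $\operatorname{Re}(z\psi^\dagger\phi)\ge\sqrt{X_{(i)}/2}$, for a common $z\in\{\pm1,\pm\mathrm i\}$. For this set,

$$X_{(i)}/2\le|\psi^\dagger\mu|^2\le\sum_{j\in\Lambda}|\mu_j|^2.$$

On the other hand, take a unit vector $\mathbf u$ with $\mathbf u^\dagger\mu=\|\mu\|$. Jensen's inequality and Eq. (10) give $\|\mu\|^{2r}\le rN/|S|$, and so $\|\mu\|^2\le4(N/i)^{1/r}$. Substituting in Eq. (11), we obtain

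$$X_{(i)}\le800L\gamma\Big(\frac Ni\Big)^{1/r}+400K\ln\frac{4eN}i. \tag{15}$$

The second term describes an exponential tail. The first is the heavy tail of the unpadded estimator, scaled down in proportion to $L\gamma$.

We may assume $L\gamma\le1$, since otherwise Eq. (4) is trivial and Eq. (5) follows from Chebyshev's inequality. Put $i_0=\lceil N(L\gamma)^r\rceil$, and split $X=Y+Z$ with $Y=\min(X,X_{(i_0)})$.

At the $i$th probe, Eq. (15) applied with index $\max(i,i_0)$ gives $Y\le800+400K\ln(4eN/i)$. With $B=800K$, it follows that

$$E\,e^{Y/B}\le\frac eN\sum_{i=1}^N\sqrt{\frac{4eN}i}\le4e^{3/2}<18. \tag{16}$$

The remainder $Z$ vanishes for $i\ge i_0$. For $i<i_0$ we have $L\gamma(N/i)^{1/r}\ge1$, so Eq. (15) gives $Z\le(800+400K\ln(4eN))\,L\gamma(N/i)^{1/r}$. Since $N\le q^2$ and $L^r\le q^{\kappa/2}$, for large $q$ we get

$$E(Z^r)\le\big(800+400K\ln(4eN)\big)^r(L\gamma)^r(1+\ln N)\le q^{3\kappa/4}\gamma^r. \tag{17}$$

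Moreover $Y$ is a 1-Lipschitz function of $X$. In the case of MUBs, Eq. (10) therefore gives

$$\operatorname{Var}(Y)\le\operatorname{Var}(X)\le1. \tag{18}$$

A general $A$ of unit trace is a convex combination of rank one projectors supported on $\Lambda$. We define $Y$ and $Z$ by taking the same convex combination. They are non-negative and sum to $X$. By convexity they satisfy the final bounds in Eqs. (16) and (17), and for MUBs also $\operatorname{Var}(Y)\le1$.

### D. Analysis of fixed basis estimator

Put $Y_0=Y-E(Y)$. Since $0\le E(Y)\le1$, we have $|Y_0|\le\max(Y,1)$, and Eq. (16) gives $E\,e^{|Y_0|/B}\le21$. Thus $E|Y_0|^k\le21\,k!\,B^k$ for every $k$. Expanding the exponential, we find for $|\lambda|B\le1/2$ that

$$\ln E\,e^{\lambda Y_0}\le\tfrac12\lambda^2\operatorname{Var}(Y)+42|\lambda B|^3\le42\lambda^2B^2. \tag{19}$$

For $0<\eta\le1$, Chernoff's bound with $\lambda=\pm\eta/(84B^2)$ shows that the sample mean of $Y$ obeys

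$$\Pr\big(|\bar Y-E(Y)|>\eta\big)\le2\exp\Big(-\frac{m\eta^2}{168B^2}\Big). \tag{20}$$

Take $\eta=\epsilon/2$. For the other part, Markov's inequality and Eq. (17) with $r=1$ give

$$\Pr\big(|\bar Z-E(Z)|>\epsilon/2\big)\le4E(Z)/\epsilon\le q^\kappa\gamma/\epsilon$$

for large $q$. Adding the two probabilities proves Eq. (4). Since $B\le9600/\kappa$, we may take $c_\kappa$ to be an absolute constant times $\kappa^2$.

### E. Analysis of MUBs estimator

Here we must also account for the coordinate basis, and expectations now run over all $q(q+1)$ probes. Extend $Y$ and $Z$ by zero on the coordinate basis, and write $X=Y+Z+X'$. The term $X'$ has mean $1/(q+1)$. It can be nonzero only for the $n$ coordinate vectors in $\Lambda$, so it vanishes in all $m$ samples except with probability at most $mn/q^2=\gamma^2m/n$. When it does vanish,

$$\bar X-1=\big(\bar Y-E(Y)\big)+\big(\bar Z-E(Z)\big)-\frac1{q+1}. \tag{21}$$

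The extension preserves the final bounds in Eqs. (16) and (17), and hence Eqs. (19) and (20). By the law of total variance, we now have $\operatorname{Var}(Y)\le1+1/q$.

Let $\zeta=\kappa/8$. The range (3) implies $\epsilon\ge q^{-1/2}$, so the last term of Eq. (21) has size at most $\zeta\epsilon$ for large $q$. Chebyshev's inequality and Eq. (17) with $r=2$ give, again for large $q$,

$$\Pr\big(|\bar Z-E(Z)|>\zeta\epsilon\big)\le\frac{q^{3\kappa/4}\gamma^2}{\zeta^2\epsilon^2m}\le q^\kappa\frac{\gamma^2}{\epsilon^2m}.$$

The only remaining way to fail is that $|\bar Y-E(Y)|$ exceeds $\eta=(1-2\zeta)\epsilon$. As $\eta\ge\epsilon/2$, Eq. (20) completes the proof of Eq. (5).

To obtain the sharper rate, choose $\epsilon_\kappa$ and $q_\kappa$ so that $1/q+84\epsilon B^3\le\kappa/2$ whenever $\epsilon\le\epsilon_\kappa$ and $q\ge q_\kappa$. Then $\eta B\le1/2$, and we may use the first inequality of Eq. (19) with $\lambda=\pm\eta$. This gives

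$$\Pr\big(|\bar Y-E(Y)|>\eta\big)\le2\exp\Big[-\frac{m\eta^2}2\Big(1-\frac1q-84\eta B^3\Big)\Big]\le2e^{-(1-\kappa)\epsilon^2m/2},$$

since $(1-\kappa/4)^2(1-\kappa/2)\ge1-\kappa$. This completes the proof of the main result.

A scattered placement is a table of $n\lceil\log_2q\rceil$ bits, drawn once. These bits are not included in the cost per probe in Table I. We do not know an explicit scattered placement, or an efficient way to certify one. In dimensions without suitable subfields, such as primes, the gap between the $\gamma^3$ of (c) and the $\gamma^2$ of Eq. (5) also remains open.

## IV. Numerical Example

The constants in our upper bounds have not been optimised, and those bounds should be read as asymptotic. The failure of appended zeros can be seen at finite size by direct calculation. Consider counting triangles through the formula $\operatorname{Tr}(G^3)/6$, where $G$ is the adjacency matrix of a graph [3, 8]. Take $n=10^6$ vertices, of which the first $p=1009$ form a clique and the rest are isolated. Append zeros up to $q=p^2$, and use the standard MUBs.

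On the clique, $G^3=(p^2-3p+3)J-I$, where $J$ is the all-ones matrix. A probe with entries $\phi_x$ of modulus one therefore has relative error $\sigma(H-1)$, where

$$H=\frac1p\Big|\sum_{x\in\mathbb F_p}\phi_x\Big|^2,\qquad\sigma=1+\frac1{(p-1)(p-2)}.$$

For a flat probe the sum is a quadratic Gauss sum. Thus $H=1$ if $\operatorname{tr}(a)\ne0$, $H=p$ if $\operatorname{tr}(a)=\operatorname{tr}(b)=0$, and $H=0$ otherwise. Including the coordinate basis, a sample is exactly right with probability above $0.999$, and its relative error is never below $-\sigma$. With probability $1/(q+1)$, however, it comes from a flat probe with $H=p$ and has relative error $1008\sigma$.

Let $m=9000$ and $\epsilon=0.1$. Exactly one such probe is drawn with probability above $0.0087$. Given this, the number of other inexact samples has mean below $9$, so it is at most $100$ with probability at least $0.91$. The relative errors then sum to at least $908\sigma>\epsilon m$. The MUBs estimator therefore fails with probability above $7\times10^{-3}$.

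For Hutchinson's estimator, $H$ is a sample for a rank one projector, and the bound of Ref. [5] puts the failure probability below $2e^{-15/\sigma^2}<10^{-6}$. On this graph the MUBs estimator with appended zeros has about half the variance of Hutchinson's, yet it fails more than seven thousand times as often.
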